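# The Minimax Sample Complexity of Vector Optimization with Stochastic Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the number of evaluations needed for $(\epsilon,\delta)$-PAC Pareto set identification under a polyhedral ordering cone. For $K$ designs of which at most $s\ge 3$ are Pareto optimal, $D\ge2$ objectives, norm-subgaussian noise with parameter $\sigma$, and $\delta\le 1/100$, this number is
$$\Theta\Big(K+\frac{K\sigma^2}{\epsilon^2}\min\Big\{\beta_1^2\log\frac s\delta,\ \beta_2^2\log\frac K\delta\Big\}\Big),$$
where $\beta_1,\beta_2$ are the cone constants of Ararat and Tekin (2023). This improves both their upper bound and their lower bound. A single algorithm attains the rate without knowing $s$, and its guarantee still holds when $s$ is replaced by a covering number of the Pareto set. As consequences, we obtain the minimax rates for unrestricted means, bounded means, and bounded rewards.

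## 1 INTRODUCTION

A vector optimization problem consists of $K$ designs with mean vectors $\mu_1,\dots,\mu_K\in\mathbb R^D$ and a cone $C\subseteq\mathbb R^D$ that orders these vectors. In the bandit version introduced by Ararat and Tekin (2023), the means are observed only through noisy evaluations. With probability at least $1-\delta$, the learner must return a set that covers the Pareto set to accuracy $\epsilon$ and contains no design that is suboptimal by more than $\epsilon$.

The known worst-case bounds for this task do not match. This paper answers the following question: *Up to universal constants, how many evaluations are needed, given the cone, the number of designs, and the size of the Pareto set?*

Section 1.1 reviews earlier work, and Section 1.2 describes the results.

### 1.1 Motivation

For scalar bounded rewards, uniform sampling finds an $\epsilon$-optimal design with $O(K\epsilon^{-2}\log(K/\delta))$ evaluations. Median elimination removes $K$ from the logarithm (Even-Dar et al., 2006), and the resulting rate is optimal (Mannor and Tsitsiklis, 2004).

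For vector rewards, Ararat and Tekin (2023) associate two constants $\beta_1,\beta_2$ with the cone and call $\beta=\max\{\beta_1,\beta_2\}$ its ordering complexity. Their Theorems 6.1 and 5.3 give the bounds
$$O\Big(\frac{K\beta^2\sigma^2}{\epsilon^2}\log\frac{KD}{\delta}\Big)\qquad\text{and}\qquad\Omega\Big(\frac{K\beta_2^2}{\epsilon^2}\log\frac1\delta\Big).\tag{1}$$
The upper bound is attained by naïve elimination.

Karagözlü et al. (2024) propose an adaptive algorithm, PaVeBa, that comes within logarithmic factors of this lower bound and of a gap-dependent one. Like the multi-objective algorithms of Auer et al. (2016) and Kone et al. (2023), it uses confidence regions that hold for all designs at once, which puts $K$ inside the logarithm. Other work treats exact identification as $\delta\to0$ (Crepon et al., 2024; Shukla and Basu, 2024; Das et al., 2025) or Gaussian process models (Korkmaz et al., 2024). These results leave open when $\log K$ can be avoided, and whether $\beta_1$ reflects a real difficulty of the problem.

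Two results on skylines are the closest precedents for ours. Cheu et al. (2018) study a problem that amounts to two componentwise ordered objectives, one of them known exactly. For rewards in $[0,1]$, they prove the rate $\Theta(K\epsilon^{-2}\log(\min\{K,1/\epsilon\}/\delta))$. Their algorithm splits the designs into blocks along the known objective. Groz et al. (2020) recover a componentwise Pareto set of size $s$ from $O(KD\log(Ds/\delta))$ noisy coordinate comparisons. In their model, each comparison is correct with probability $2/3$, however close the two values are. Neither a known objective nor such comparisons are available here.

### 1.2 Contributions

The first contribution is geometric (Proposition 2.1). We show that $\beta_2\le\beta_1\le D\beta_2$ for every cone, and that the ratio $\beta_1/\beta_2$ can be of order $D$. Thus $\beta=\beta_1$, and the cone factors in (1) can differ by a factor of order $D^2$.

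The second contribution is a lower bound (Theorem 5.1). For $s\ge1$, define
$$\Psi(s):=K+\frac{K\sigma^2}{\epsilon^2}\min\Big\{\beta_1^2\log\frac s\delta,\ \beta_2^2\log\frac K\delta\Big\}.\tag{2}$$
For every cone with $D\ge2$, we prove that $\Omega(\Psi(s))$ evaluations are needed in expectation, even if the learner is told that there are at most $s\ge3$ Pareto optimal designs. The hard instances force the learner to pay either for omitting a design or for returning it. These two costs are the two terms of the minimum.

The third contribution is an algorithm that uses $O(\Psi(s))$ evaluations without knowing $s$ (Theorem 6.1). Here $s$ may be taken to be a covering number, which never exceeds the size of the Pareto set. For the componentwise order, the logarithm in the bound is $\log(s/\delta)$, with neither $K$ nor $D$ in it.

Together, these results identify the minimax rate (Theorem 6.2). They also show that $\log K$ is necessary for unrestricted means when $D\ge2$, whereas for bounded means the complexity is eventually linear in $K$ (Corollary 6.3). All proofs are in Appendix B.

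## 2 THE ORDERING CONE

Norms are Euclidean and logarithms are natural. We write $[K]=\{1,\dots,K\}$, $B(x,r)$ for a closed ball, and $d(x,A)$ for the distance from a point to a set. Unless stated otherwise, $O$, $\Omega$ and $\Theta$ hide only universal constants.

Let $C=\{x\in\mathbb R^D\mid w_n^{\mathsf T}x\ge0\text{ for all }n\in[N]\}$, where the $w_n$ are unit vectors and no inequality is redundant. We assume that $C\cap(-C)=\{0\}$ and $\operatorname{int}C\ne\emptyset$, and write $x\preceq y$ if $y-x\in C$. Following Ararat and Tekin (2023), set $\alpha_n:=\max_{u\in B(0,1)\cap C}w_n^{\mathsf T}u\in(0,1]$ and
$$\beta_1:=\sup_{x\notin C}\frac{d(x,C\cap(x+C))}{d(x,C)},\qquad \beta_2:=\sup_{x\in\operatorname{int}C}\frac{d(x,(\operatorname{int}C)^c\cap(x-C))}{d(x,(\operatorname{int}C)^c)}.$$

We measure failure of domination in two ways:
$$\rho(y):=\min\{\|u\|\mid u\in C,\ u-y\in C\},\qquad h(x,y):=d(y-x,C).$$
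The function $\rho$ is finite, positively homogeneous and subadditive, hence continuous. It vanishes exactly on $-C$, so it is monotone for $\preceq$. It satisfies $\rho(y)\le\|y\|$ on $C$, and $\rho(-x)=d(x,C\cap(x+C))$. Every $u$ that is feasible for $\rho(y)$ has $w_n^{\mathsf T}y\le w_n^{\mathsf T}u\le\alpha_n\|u\|$. Therefore
$$\rho(y)\ge w_n^{\mathsf T}y/\alpha_n\quad\text{for all }n\in[N].\tag{3}$$

The function $h$ obeys the triangle inequality because $C+C=C$, and $h(x,y)=0$ exactly when $x\preceq y$. The definitions also give
$$w_n^{\mathsf T}(x-y)\le h(x,y)\le\|x-y\|,\qquad \rho(x-y)\le\beta_1h(x,y).\tag{4}$$

**Proposition 2.1.**

*(i) We have $\beta_1=\max_{\|y\|=1}\rho(y)$ and $\beta_2=1/\min_n\alpha_n$.*

*(ii) We have $\beta_2\le\beta_1\le D\beta_2$.*

*(iii) For every even $D$, the supremum of $\beta_1/\beta_2$ over cones in $\mathbb R^D$ is at least $D/2$.*

*Remark 2.2.* The inequality $\beta_2\le1/\min_n\alpha_n$ is due to Ararat and Tekin (2023). They also show that $\beta_1=\beta_2$ when $D=2$, and that $\beta_1=\beta_2=1$ when $C\supseteq\mathbb R^D_+$.

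## 3 THE VECTOR OPTIMIZATION PROBLEM

Let $K\ge2$. The *Pareto set* $P^*$ consists of the designs $i$ for which no $j$ has $\mu_j-\mu_i\in C\setminus\{0\}$. For every design $i$, there is a $j\in P^*$ with $\mu_i\preceq\mu_j$.

**Definition 3.1.** A set $Q\subseteq[K]$ is an *$r$-cover* if for each $i\in[K]$ there is a $q\in Q$ with $h(\mu_i,\mu_q)\le r$. The *covering number* $s_r$ is the least size of an $r$-cover.

This is a Euclidean, cone-ordered version of the approximate Pareto sets of Papadimitriou and Yannakakis (2000); see also Wegel et al. (2026). The usual discretization argument bounds it as follows.

**Proposition 3.2.** *We have $s_r\le|P^*|$. If all means lie in $B(0,R)$, then $s_r\le(1+4R/r)^{D-1}$.*

## 4 PARETO SET IDENTIFICATION

In round $t$, the learner chooses a design $I_t$, using the past and possibly its own randomness, and observes $\mu_{I_t}+Y_{I_t,t}$. The vectors $Y_{i,t}$ are independent and centered. They are *norm-subgaussian* with a known parameter $\sigma>0$:
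$$\mathbb P\{\|Y_{i,t}\|\ge a\}\le2e^{-a^2/(2\sigma^2)}\quad\text{for all }a\ge0.$$
An *instance* specifies the means and the noise distributions. After an almost surely finite number $\tau$ of evaluations, the learner returns a set $P\subseteq[K]$.

By Propositions 4.2 and 4.3 of Ararat and Tekin (2023), their two gaps can be written as
$$M(i,j)=\rho(\mu_i-\mu_j),\qquad m(i,j)=\min_{n\in[N]}\frac{(w_n^{\mathsf T}(\mu_j-\mu_i))^+}{\alpha_n}.\tag{5}$$

**Definition 4.1.** (Success condition) A set $P$ is *successful* if

- **(S1)** for every $i\in[K]$, some $j\in P$ has $M(i,j)\le\epsilon$;
- **(S2)** $m(i,j)\le\epsilon$ for all $i\in P$ and $j\in[K]$.

An algorithm is *$(\epsilon,\delta)$-PAC* on a class of instances if, on each of them, it returns a successful set with probability at least $1-\delta$.

*Remark 4.2.* This is equivalent to Definition 4.6 of Ararat and Tekin (2023). They impose (S1) only for $i\in P^*$, and (S2) only for $i\in P\setminus P^*$ and $j\in P^*$. The remaining cases follow because $M(i,j)$ is monotone in $\mu_i$, $m(i,j)$ is monotone in $\mu_j$, and $m(i,j)=0$ whenever $i\in P^*$.

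The *minimax sample complexity* of a class is $\inf\sup\mathbb E[\tau]$. The infimum is over algorithms that are $(\epsilon,\delta)$-PAC on the class, and the supremum is over its instances.

## 5 LOWER BOUND

**Theorem 5.1.** *Let $D\ge2$, $3\le s\le K$, $\epsilon,\sigma>0$ and $0<\delta\le1/100$. For every cone $C$, the class of instances with $|P^*|\le s$ has minimax sample complexity at least $\Psi(s)/7000$.*

The proof places the designs in about $s/3$ mutually incomparable clusters. Hiding one important design in each of many blocks is an idea used by Cheu et al. (2018) and Groz et al. (2020). The new ingredient is that every ordinary design has two nearby alternatives.

The first alternative is at distance of order $\epsilon/\beta_1$, and no ordinary design can cover it. It occurs in a constant fraction of the clusters. The second is at distance of order $\epsilon/\beta_2$, and it must not be returned. It occurs for a constant fraction of the designs.

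Omitting an ordinary design safely therefore costs order $\beta_1^2\sigma^2\epsilon^{-2}\log(s/\delta)$ evaluations. Returning it safely costs order $\beta_2^2\sigma^2\epsilon^{-2}\log(K/\delta)$. The learner has to do one or the other.

## 6 AUDITED COVERING AND ITS SAMPLE COMPLEXITY

Put $r:=\epsilon/(12\beta_1)$, and let $H$ be the least integer with $2^H\ge1+\log K$. Write $\operatorname{Est}(i,L)$ for the average of $L$ new evaluations of design $i$.

Without a factor $\log K$ in the sample size, some first estimates will be inaccurate. We therefore test an estimate before relying on it. To *audit* design $i$, given $x_{i,0}=\operatorname{Est}(i,L)$, compute $x_{i,t}=\operatorname{Est}(i,8^tL)$ for $t=1,\dots,H$, stopping as soon as
$$\|x_{i,t}-x_{i,t-1}\|>3\cdot2^{-t}r.$$
If this happens, the design *fails at level $t$*. Otherwise it *passes*.

**Algorithm 1: Trial$(L)$**

1. *Screening.* Compute $x_i:=x_{i,0}=\operatorname{Est}(i,L)$ for every $i\in[K]$.
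2. *Selection.* Set $U=[K]$ and $S=\emptyset$. Abandon the trial if this step is about to exceed $2KL$ evaluations.
   - (a) For $j=1,\dots,K$, let $U_j=\{i\in U\mid h(x_i,x_j)\le5r\}$. If $|U_j|\ge\sqrt K$, audit $j$. If it passes, add $j$ to $S$ and delete $U_j$ from $U$.
   - (b) Audit each design in $U$ that has not been audited, and add those that pass to $S$.
3. *Verification.* Let $f(x)=\min_{j\in S}h(x,x_j)$, with $\min\emptyset=\infty$, and let $V_0=[K]$. For $t=1,2,\dots$, compute
$$V_t=\{i\in V_{t-1}\mid f(\operatorname{Est}(i,tL))>8r\}.$$
If $|V_t|>2^{-t}K$, abandon the trial. If $V_t=\emptyset$, go to Step 4.
4. *Output.* Return $P=\{i\in S\mid x_j-x_i\notin C\setminus\{0\}\text{ for all }j\in S\}$.

A trial uses at most $KL+2KL+\sum_{t\ge1}t2^{1-t}KL=7KL$ evaluations.

**Algorithm 2: Audited Covering**

1. Set $L_0=\lceil64\sigma^2r^{-2}\log(16/\delta)\rceil$ and $\bar L=\lceil512\beta_2^2\sigma^2\epsilon^{-2}\log(4K/\delta)\rceil$.
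2. For $k=0,1,\dots$, as long as $L_k:=2^kL_0\le\bar L$, run Trial$(L_k)$. If it returns a set, return that set and stop.
3. *Fallback.* Compute $\hat\mu_i=\operatorname{Est}(i,\bar L)$ for all $i$, and define $\hat m$ by (5) with $\hat\mu$ in place of $\mu$. Return $\{i\mid\max_j\hat m(i,j)\le\epsilon/2\}$.

**Theorem 6.1.** *Let $D\ge1$, $\epsilon,\sigma>0$ and $0<\delta\le1/2$. On every instance, with probability at least $1-\delta$, Audited Covering returns a successful set after $O(\Psi(s_r))$ evaluations. Moreover, $\mathbb E[\tau]=O(\Psi(s_r))$, and $\tau\le15K\bar L$ always.*

The proof has three parts. First, verification rarely accepts a bad set, since it only has to detect one uncovered design. Second, a trial is likely to finish once the estimates of the $s_r$ members of a smallest cover are reliable. In that case at most $(s_r+1)\sqrt K$ audits pass, and the failing audits tend to stop early. Third, the fallback limits the cost when $s_r$ or $\beta_1/\beta_2$ is large.

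Several components have precedents. Doubling $L$ corresponds to squaring a guess of the output size, as in Chan (1996) and Groz et al. (2020). Step 2 of a trial is a threshold greedy rule for set cover (cf. Chakrabarti and Wirth, 2016). Step 3 computes a noisy OR (cf. Feige et al., 1994). Tests with geometrically growing budgets appear in Assadi and Wang (2020). The fallback is a routine confidence bound argument, and its rate was already known up to logarithmic factors (Karagözlü et al., 2024).

Since $s_r\le|P^*|$ and $\Psi$ is nondecreasing, Theorems 5.1 and 6.1 give the main result.

**Theorem 6.2.** *Let $D\ge2$, $3\le s\le K$, $\epsilon,\sigma>0$ and $0<\delta\le1/100$. For every cone $C$, the class of instances with $|P^*|\le s$ has minimax sample complexity $\Theta(\Psi(s))$. Audited Covering attains this rate for all such $s$ simultaneously.*

**Corollary 6.3.** *Let $D\ge2$, $K\ge3$ and $0<\delta\le1/100$. There are constants $R_C,\epsilon_C>0$, depending only on $C$, such that the minimax sample complexity is as follows.*

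*(i) Over all instances, it is $\Theta\big(K+K\beta_2^2\sigma^2\epsilon^{-2}\log(K/\delta)\big)$.*

*(ii) Over instances with means in $B(0,R)$, where $R\ge R_C\epsilon$, it is*
$$\Theta\Big(K+\frac{K\sigma^2}{\epsilon^2}\min\Big\{\beta_1^2\Big((D-1)\log\frac R\epsilon+\log\frac1\delta\Big),\ \beta_2^2\log\frac K\delta\Big\}\Big).$$

*(iii) Over instances with rewards in $[0,1]^D$, where $\epsilon\le\epsilon_C$, it is $\Theta\big(K\epsilon^{-2}\log(\min\{K,1/\epsilon\}/\delta)\big)$. In this part only, the hidden constants depend on $C$.*

*Remark 6.4.* Like naïve elimination, the algorithm takes $\beta=\beta_1$ as an input. Any upper bound, such as $D\beta_2$, can be used instead. That bound then replaces $\beta_1$ in Theorem 6.1.

## 7 CONCLUSIONS

Both constants in the ordering complexity affect the cost of learning. The constant $\beta_1$ governs the cost of omitting designs, $\beta_2$ governs the cost of returning them, and the minimax rate is the smaller of the two costs.

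The results concern worst-case rates. The numerical constants are large, and we make no claim of practical gains for moderate $K$. We leave open the classes with $|P^*|\le2$, as well as a gap-dependent version of Theorem 6.1.

## A TABLE OF NOTATIONS

| Notation | Description |
|---|---|
| $w_n,\ \alpha_n$ | Unit facet normals of $C$, and their maxima over $B(0,1)\cap C$ |
| $\rho(x-y)$ | Length of the shortest step in $C$ that moves $y$ above $x$ |
| $h(x,y)$ | Length of the shortest step in any direction that moves $y$ above $x$ |
| $r,\ s_r$ | Resolution $\epsilon/(12\beta_1)$, and the covering number at that resolution |
| $\Psi$ | The rate defined in (2) |
| $\tau,\ \tau_i$ | Number of evaluations in total, and of design $i$ |

## B SUPPLEMENTAL PROOFS

### B.1 Proof of Proposition 2.1

Relabel the facets so that $\alpha_1=\min_n\alpha_n$. Since the first inequality is not redundant, some point violates it and satisfies all the others. Join this point to an interior point of $C$, intersect the segment with $\{w_1^{\mathsf T}x=0\}$, and rescale. This gives a vector $b$ with
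$$w_1^{\mathsf T}b=0,\qquad w_n^{\mathsf T}b\ge4\quad(n\ne1).\tag{6}$$

(i) By (4), $\rho(y)\le\beta_1\|y\|$. Conversely, let $x\notin C$, and let $x'$ be its nearest point in $C$. Monotonicity gives
$$\rho(-x)\le\rho(x'-x)\le d(x,C)\max_{\|y\|=1}\rho(y).$$
This proves the formula for $\beta_1$.

Now let $x\in\operatorname{int}C$. Reaching the halfspace $\{y\mid w_n^{\mathsf T}y\le0\}$ from $x$ takes a step of length $w_n^{\mathsf T}x$. If the step must lie in $-C$, it takes length $w_n^{\mathsf T}x/\alpha_n$. The ratio defining $\beta_2$ is thus
$$\frac{\min_n w_n^{\mathsf T}x/\alpha_n}{\min_nw_n^{\mathsf T}x}\le\frac1{\alpha_1}.$$
Equality holds at $x=w_1+tb$ for large $t$, since both minima are then attained at $n=1$.

(ii) By (i) and (3), $\beta_1\ge\rho(w_1)\ge1/\alpha_1=\beta_2$.

For the other inequality, we use Minkowski's theorem that a convex body $G\subset\mathbb R^D$ with centroid $\bar u$ satisfies $\bar u-G\subseteq D(G-\bar u)$ (see Bonnesen and Fenchel, 1934). Take $G=B(0,1)\cap C$ and $u^*=(D+1)\bar u$. Then $u^*-G\subseteq DG\subseteq C$, so $w_n^{\mathsf T}u^*\ge\alpha_n\ge1/\beta_2$ for every $n$. Since $0\in G$, we also have $u^*\in C$ and $\|u^*\|\le D$. For every unit vector $y$, the vector $\beta_2u^*$ is therefore feasible for $\rho(y)$. Hence $\beta_1\le D\beta_2$.

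(iii) Let $a=(1,\dots,1)^{\mathsf T}/\sqrt D$, and obtain $a'$ by negating the last $D/2$ coordinates of $a$. For $t\in(0,1)$, let $A$ be the symmetric matrix with eigenvalue $1$ on $a$, eigenvalue $t^2$ on $a'$, and eigenvalue $t$ on their orthogonal complement. Take $C=A\mathbb R^D_+$. Its facet normals are $A^{-1}e_n/\|A^{-1}e_n\|$, where $e_1,\dots,e_D$ is the standard basis.

Testing with $Ae_n\in C$ gives $1/\alpha_n\le\|Ae_n\|\,\|A^{-1}e_n\|$. As $t\to0$, both $\|Ae_n\|$ and $t^2\|A^{-1}e_n\|$ tend to $D^{-1/2}$. Hence $\beta_2\le(1+o(1))/(Dt^2)$.

If $u=Av$ is feasible for $\rho(a')$, then $v\ge0$ and $v\ge t^{-2}a'$ coordinatewise. So $\|u\|\ge a^{\mathsf T}u=a^{\mathsf T}v\ge1/(2t^2)$. Thus $\beta_1\ge1/(2t^2)$, and $\beta_1/\beta_2\ge(1-o(1))D/2$. ∎

### B.2 Proof of Proposition 3.2

The Pareto set is an $r$-cover, so $s_r\le|P^*|$.

For the second bound, fix a unit vector $c\in C$ and project the means onto $c^\perp$. The projections lie in a $(D-1)$-dimensional ball of radius $R$. By the volume bound, this ball is covered by at most $(1+4R/r)^{D-1}$ balls of radius $r/2$. Group the designs according to these balls, and choose from each group a design $q$ that maximizes $c^{\mathsf T}\mu_q$. For any $i$ in the same group, $\mu_q-\mu_i$ is a nonnegative multiple of $c$ plus a vector of norm at most $r$. Hence $h(\mu_i,\mu_q)\le r$. ∎

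### B.3 Proof of Theorem 5.1

#### B.3.1 The instances

Keep $\alpha_1=1/\beta_2$ and the vector $b$ from (6). Let $y^*$ be a unit vector with $\rho(y^*)=\beta_1$. Define
$$v_0=0,\qquad v_+=\frac{2\epsilon}{\beta_1}y^*,\qquad v_-=-6\epsilon\alpha_1w_1,\qquad z=-4\epsilon\alpha_1w_1+\epsilon b.$$
Since $z-v_-=2\epsilon\alpha_1w_1+\epsilon b$, (6) gives
$$w_n^{\mathsf T}(z-v_-)\ge2\epsilon\alpha_n\quad\text{for all }n.\tag{7}$$
We also have
$$\rho(v_+-v)\ge2\epsilon\quad\text{for }v\in\{v_0,v_-,z\}.\tag{8}$$
For $v=v_0$, this is the choice of $y^*$. In the other two cases, $\|v_+\|\le2\epsilon\alpha_1$ gives $w_1^{\mathsf T}(v_+-v)\ge2\epsilon\alpha_1$, and (3) applies.

The hyperplane $F=\{x\mid\sum_nw_n^{\mathsf T}x=0\}$ meets $-C$ only at $0$, because $C\cap(-C)=\{0\}$. By compactness, there is a $\gamma\in(0,1]$ with $\rho(x)\ge\gamma\|x\|$ on $F$. Put $\Gamma_0=7+\|b\|$ and $\Gamma=(2+2\beta_1\Gamma_0)/\gamma$. These constants depend only on $C$.

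Let $g=\lfloor s/3\rfloor$ and $\ell=\lfloor K/g\rfloor-1\ge2$. Since $D\ge2$, we can choose centers $o_1,\dots,o_g\in F$ at mutual distances at least $\Gamma\epsilon$. Fix a unit vector $c\in C$. Cluster $k$ consists of

- one *guard*, with mean $o_k+z$;
- $\ell$ *test designs*, of which the $j$th has a type $\theta\in\{0,+,-\}$ and mean $o_k+v_\theta+\frac{j\epsilon}{2\ell}c$.

Any remaining designs join cluster 1, with mean $o_1+v_-$ and no type. Let $J$ be the set of test designs. Since $K<g(\ell+2)$, we have $|J|=g\ell\ge K/2$. Also $g\ge s/5$.

The noise is $\sigma$ times a standard Gaussian vector in a two-dimensional subspace containing $y^*$ and $w_1$. Its norm exceeds $a$ with probability $e^{-a^2/(2\sigma^2)}$, so it is admissible. The Kullback–Leibler divergence from the reward law of a test design under type $0$ to its law under type $\pm$ is $\kappa_\pm=\|v_\pm\|^2/(2\sigma^2)$. That is,
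$$\kappa_+=\frac{2\epsilon^2}{\beta_1^2\sigma^2},\qquad\kappa_-=\frac{18\epsilon^2}{\beta_2^2\sigma^2}.\tag{9}$$

Call a cluster *missed* if it has a design of type $+$, but none of its designs of type $+$ belongs to $P$.

**Lemma B.1.** *For every assignment of types, $|P^*|\le s$. A successful set contains no design of type $-$ and misses no cluster.*

*Proof.* Let $i$ have type $-$, and let $j$ be the guard of its cluster. By (7) and $w_n^{\mathsf T}c\le\alpha_n$, we have $m(i,j)\ge3\epsilon/2$. So $i$ is dominated, and (S2) excludes it. The remaining designs added to cluster 1 are dominated for the same reason. Test designs of the same type in the same cluster form a strictly increasing chain. Each cluster therefore has at most three Pareto optimal designs: the guard, one of type $0$, and one of type $+$.

Now let $i$ have type $+$. Suppose that $j$ is in the same cluster and is not of type $+$. Then $\mu_i-\mu_j=v_+-v+tc$ for some $v\in\{v_0,v_-,z\}$ and $|t|\le\epsilon/2$. By (8) and subadditivity,
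$$M(i,j)\ge2\epsilon-\rho(-tc)\ge3\epsilon/2.$$
Suppose instead that $j$ is in another cluster. Every mean is within $\Gamma_0\epsilon$ of its center, so
$$M(i,j)\ge\gamma\Gamma\epsilon-2\beta_1\Gamma_0\epsilon=2\epsilon.$$
Thus (S1) requires $P$ to contain a design of type $+$ from the cluster of $i$. ∎

#### B.3.2 Change of measure

We use Lemma 1 of Kaufmann et al. (2016) in the following form. Suppose two instances differ only in the reward law of design $i$, and the two laws are mutually absolutely continuous with divergence $\kappa$. Then every event $A$ determined at time $\tau$ satisfies
$$\kappa\,\mathbb E[\tau_i]\ge\operatorname{kl}(\mathbb P(A),\mathbb P'(A)).$$
Here $\mathbb E,\mathbb P$ refer to the first instance, $\mathbb P'$ refers to the second, and $\operatorname{kl}$ is binary relative entropy. Since $(1-a)\log(1-a)\ge-a$, we have $\operatorname{kl}(a,a')\ge a\log(a/(ea'))$.

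Fix an $(\epsilon,\delta)$-PAC algorithm. Draw the types $\theta_i$, $i\in J$, independently: type $-$ with probability $1/4$, type $+$ with probability $1/(4\ell)$, and type $0$ otherwise. Write $\mathbb P_i^\theta$ and $\mathbb E_i^\theta$ for probability and expectation given $\theta_i=\theta$.

For $i\in J$, let $G_i$ be the event that

1. $P\setminus\{i\}$ contains no design of type $-$;
2. no cluster other than that of $i$ is missed;
3. no other design in the cluster of $i$ has type $+$.

Put $A_i^-=G_i\cap\{i\in P\}$ and $A_i^+=G_i\cap\{i\notin P\}$. These events are functions of $P$ and $(\theta_j)_{j\ne i}$ alone.

On $A_i^-\cap\{\theta_i=-\}$, design $i$ is the only design of type $-$ in $P$. On $A_i^+\cap\{\theta_i=+\}$, the set $P$ has no design of type $-$, exactly one cluster is missed, and $i$ is the only design of type $+$ in that cluster. These $2|J|$ events are therefore pairwise disjoint. Each implies failure by Lemma B.1, so
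$$\sum_{i\in J}\Big(\frac14\mathbb P_i^-(A_i^-)+\frac1{4\ell}\mathbb P_i^+(A_i^+)\Big)\le\delta.$$
At least half of the summands are at most $2\delta/|J|$. For each corresponding $i$,
$$\mathbb P_i^-(A_i^-)\le\frac{8\delta}{n_-},\qquad\mathbb P_i^+(A_i^+)\le\frac{8\delta}{n_+},\qquad\text{where }n_-=|J|,\ n_+=g.\tag{10}$$

Fix such an $i$. Conditions 1 and 2 hold whenever $P$ is successful, and condition 3 fails with probability at most $1/4$. Hence $\mathbb P_i^0(G_i)\ge3/4-\delta\ge2/3$, and there is a sign $\eta\in\{+,-\}$ with $\mathbb P_i^0(A_i^\eta)\ge1/3$.

Apply the change-of-measure inequality for each value of $(\theta_j)_{j\ne i}$. These types have the same law under $\mathbb P_i^0$ and $\mathbb P_i^\eta$, so we may average over them using joint convexity of $\operatorname{kl}$. With (10) and $24e<66$, this gives
$$\kappa_\eta\,\mathbb E_i^0[\tau_i]\ge\operatorname{kl}\big(\mathbb P_i^0(A_i^\eta),\mathbb P_i^\eta(A_i^\eta)\big)\ge\frac13\log\frac{n_\eta}{66\delta}\ge\frac1{48}\log\frac{5n_\eta}{\delta}.$$
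The last step uses $\log(u/66)\ge\frac1{16}\log(5u)$ for $u\ge100$.

We have $5n_+\ge s$ and $5n_-\ge K$. At least $K/4$ designs satisfy (10), and each has type $0$ with probability at least $1/2$. By (9), the expectation over the random types satisfies
$$\mathbb E[\tau]\ge\frac K{384}\min\Big\{\frac{\log(s/\delta)}{\kappa_+},\frac{\log(K/\delta)}{\kappa_-}\Big\}\ge\frac{\Psi(s)-K}{6912}.\tag{11}$$
The same bound therefore holds for some fixed assignment of types.

#### B.3.3 The additive term

Choose $u$ with $w_n^{\mathsf T}u\ge2$ for all $n$. Consider the noiseless instance with $\mu_1=\epsilon u$ and all other means zero. Its only successful set is $\{1\}$. If one mean $\mu_i$, $i\ne1$, is changed to $2\epsilon u$, the only successful set becomes $\{i\}$. Both instances have $|P^*|=1$.

The event that $i$ is never evaluated and $\{1\}$ is returned has the same probability in both instances, so this probability is at most $\delta$. In the first instance, each $i\neq1$ is thus evaluated with probability at least $1-2\delta$. Hence $\mathbb E[\tau]\ge(1-2\delta)(K-1)\ge K/2$. Together with (11), this gives $\Psi(s)\le6914\sup\mathbb E[\tau]$. ∎

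### B.4 Proof of Theorem 6.1

#### B.4.1 Concentration

Dimension-free bounds of the following kind are classical (Pinelis, 1994). We include a proof to fix the constant.

**Lemma B.2.** *Conditionally on the past, $\mathbb P\{\|\operatorname{Est}(i,L)-\mu_i\|>a\}\le2\exp(-La^2/(32\sigma^2))$ for all $a>0$.*

*Proof.* Let $Y_1,\dots,Y_L$ be the noise vectors involved. Integrating the tail bound gives $\mathbb E\|Y_t\|^{2k}\le2(2\sigma^2)^kk!$. Since $(2k)!\ge2(k!)^2$ for $k\ge1$, it follows that $\mathbb E\cosh(\lambda\|Y_t\|)\le e^{2\sigma^2\lambda^2}$.

Let $\xi_t$ be independent uniform signs. Every product of these signs has expectation $0$ or $1$. Expanding the power and using $|Y_t^{\mathsf T}Y_{t'}|\le\|Y_t\|\|Y_{t'}\|$, we get
$$\mathbb E\Big\|\sum_t\xi_tY_t\Big\|^{2k}\le\mathbb E\Big(\sum_t\xi_t\|Y_t\|\Big)^{2k}.$$
Symmetrization for the convex function $x\mapsto\cosh(\lambda\|x\|)$ now yields
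$$\mathbb E\cosh\Big(\lambda\Big\|\sum_tY_t\Big\|\Big)\le\mathbb E\cosh\Big(2\lambda\sum_t\xi_t\|Y_t\|\Big)=\prod_t\mathbb E\cosh(2\lambda\|Y_t\|)\le e^{8L\sigma^2\lambda^2}.$$
Apply Markov's inequality with $\lambda=a/(16\sigma^2)$. ∎

#### B.4.2 One trial

Fix $L$ such that $p:=\exp(-Lr^2/(64\sigma^2))\le1/16$. Call $x_{i,t}$, $0\le t\le H$, *inaccurate* if it is computed and $\|x_{i,t}-\mu_i\|>2^{-t}r$. By Lemma B.2,
$$\mathbb P\{x_{i,t}\text{ is inaccurate}\}\le p^{2^t},\qquad\mathbb P\{\|\operatorname{Est}(i,tL)-\mu_i\|>r\}\le p^t\quad(t\ge1).\tag{12}$$
The first bound also holds for $t=0$.

Let $\mathcal E_1$ be the event that no $x_{i,H}$ is inaccurate. Then $\mathbb P(\mathcal E_1^c)\le Kp^{1+\log K}\le p$. On $\mathcal E_1$, every design $j$ that passes its audit satisfies
$$\|x_j-\mu_j\|\le\sum_{t=1}^H3\cdot2^{-t}r+2^{-H}r\le3r.\tag{13}$$
Note also that $f(x)\le f(y)+\|x-y\|$, by (4) and the triangle inequality for $h$.

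**Lemma B.3.** *On every instance, Trial$(L)$ returns an unsuccessful set with probability at most $3p$.*

*Proof.* Condition on Steps 1 and 2. If some design $i$ has $f(\mu_i)>9r$, fix one such design. The trial can return a set only if one of the verification estimates of $i$ has error greater than $r$. By (12), this has probability at most $\sum_{t\ge1}p^t\le2p$.

It remains to show that the output is successful when $\mathcal E_1$ holds and $f(\mu_k)\le9r$ for all $k$. For each $j'\in S$, there is a $j\in P$ with $x_{j'}\preceq x_j$. So for each $k\in[K]$, there is a $j(k)\in P$ with $h(\mu_k,x_{j(k)})\le9r$. By (4) and (13),
$$M(k,j(k))\le\beta_1h(\mu_k,\mu_{j(k)})\le12\beta_1r=\epsilon.$$
This is (S1).

Let $i\in P$ and $k\in[K]$. By the definition of $P$, we have $x_{j(k)}-x_i\notin\operatorname{int}C$. Hence $w_n^{\mathsf T}(x_{j(k)}-x_i)\le0$ for some $n$. For this $n$,
$$w_n^{\mathsf T}(\mu_k-\mu_i)\le h(\mu_k,x_{j(k)})+\|x_i-\mu_i\|\le12r.$$
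By Proposition 2.1, $m(i,k)\le12\beta_2r\le\epsilon$. This is (S2). ∎

**Lemma B.4.** *Write $s=s_r$, and suppose that*
$$10(s+1)(1+\log K)^3\le\sqrt K.\tag{14}$$
*Then Trial$(L)$ is abandoned with probability at most $44sp$.*

*Proof.* We analyze Step 2 with its evaluation limit removed. This run coincides with the actual one whenever it uses at most $2KL$ evaluations.

Fix an $r$-cover $Q$ of size $s$. Let $\mathcal E_2$ be the event that no $x_{q,t}$ with $q\in Q$ is inaccurate. Then $\mathbb P(\mathcal E_2^c)\le s\sum_{t\ge0}p^{2^t}\le2sp$.

*Audits that fail.* Failure of $i$ at level $t$ requires $x_{i,t}$ or $x_{i,t-1}$ to be inaccurate. In particular, no member of $Q$ fails on $\mathcal E_2$. For any design, failure at level $t$ has probability at most $2p^{2^{t-1}}\le2p^t$, and such an audit costs at most $\frac87 8^tL$. The expected total cost of failing audits is therefore at most
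$$\frac{16}7KL\sum_{t\ge1}(8p)^t\le37pKL.$$
Let $\mathcal E_3$ be the event that this cost is at most $KL$. Markov's inequality gives $\mathbb P(\mathcal E_3^c)\le37p$. From now on, assume $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$.

*Audits that pass.* Each passing audit in Step 2(a) deletes at least $\sqrt K$ designs from $U$, so there are at most $\sqrt K$ of them. After Step 2(a),
$$|\{i\in U\mid h(x_i,x_q)\le5r\}|<\sqrt K\quad\text{for every }q\in Q.\tag{15}$$
Indeed, when $q$ was considered, either this set was already that small, or $q$ passed and the set was deleted.

Suppose that $i$ passes in Step 2(b), and choose $q\in Q$ with $h(\mu_i,\mu_q)\le r$. By (13) and $\mathcal E_2$, we have $h(x_i,x_q)\le3r+r+r=5r$. By (15), at most $s\sqrt K$ designs pass in Step 2(b).

Since $2^H<2(1+\log K)$, a complete audit costs at most $\frac878^HL\le10(1+\log K)^3L$. By (14), the at most $(s+1)\sqrt K$ passing audits cost at most $KL$ in total. Step 2 thus stays within its limit.

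*The selected set is a cover.* Each $q\in Q$ is either deleted from $U$ by a member of $S$, or belongs to $S$ itself. In both cases, $f(x_q)\le5r$. Given $i\in[K]$, choose $q\in Q$ with $h(\mu_i,\mu_q)\le r$. Then
$$f(\mu_i)\le h(\mu_i,\mu_q)+\|\mu_q-x_q\|+f(x_q)\le7r.$$

*Verification.* Condition on Steps 1 and 2, and put $V_t=\emptyset$ if iteration $t$ is not reached. A design can belong to $V_t$ only if its $t$th verification estimate has error greater than $r$. Hence $\mathbb E|V_t|\le Kp^t$. By Markov's inequality, Step 3 abandons the trial with probability at most $\sum_{t\ge1}(2p)^t\le4p$.

The total probability is at most $p+2sp+37p+4p\le44sp$. ∎

#### B.4.3 Completion of the proof

Let $p_k$ be the value of $p$ for $L=L_k$. Then $p_k=p_0^{2^k}$ and $p_0\le\delta/16$.

*Correctness.* By Lemma B.3, the probability that some trial returns an unsuccessful set is at most $3p_0/(1-p_0)\le\delta/5$.

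If the fallback is run, then by Lemma B.2, with probability at least $1-\delta/2$, we have $\|\hat\mu_i-\mu_i\|\le\epsilon/(4\beta_2)$ for all $i$. Since $1/\alpha_n\le\beta_2$, this implies $|\hat m(i,j)-m(i,j)|\le\epsilon/2$ for all $i,j$. The returned set then contains $P^*$ and satisfies (S2), so it is successful.

*Cost.* The trials together use at most $14K\bar L$ evaluations. Hence, always,
$$\tau\le15K\bar L=O\big(K+K\beta_2^2\sigma^2\epsilon^{-2}\log(K/\delta)\big).\tag{16}$$

Write $s=s_r$, and suppose first that (14) fails. The elementary bound $(1+\log K)^3\le111K^{1/4}$ then gives $K<(2220s)^4$. Thus $\log(K/\delta)=O(\log(s/\delta))$. Since $\beta_2\le\beta_1$, the bound (16) is already $O(\Psi(s))$.

Suppose now that (14) holds. Let $k^*$ be the least $k\ge0$ with $p_k\le\delta/(176s)$. Then
$$L_{k^*}\le\max\{L_0,\ 128\sigma^2r^{-2}\log(176s/\delta)\}=O\big(1+\beta_1^2\sigma^2\epsilon^{-2}\log(s/\delta)\big).$$
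Call Trial$(L_k)$ stage $k$, and give the fallback the first index $k$ with $L_k>\bar L$. In either case, stage $k$ costs at most $7KL_k$.

By Lemma B.4, a trial with $k\ge k^*$ is abandoned with conditional probability at most $\delta/4$. Stage $k^*+j$ is therefore reached with probability at most $(\delta/4)^j$. It follows that $\tau\le14KL_{k^*}$ with probability at least $1-\delta/4$, and that
$$\mathbb E[\tau]\le14KL_{k^*}+7KL_{k^*}\sum_{j\ge1}(\delta/2)^j\le21KL_{k^*}.$$
Taking the minimum with (16) gives $O(\Psi(s))$ in both statements. The exceptional probabilities sum to at most $\delta/5+\delta/2+\delta/4<\delta$. ∎

### B.5 Proof of Corollary 6.3

Since $\beta_2\le\beta_1$, we have $\Psi(s)=\Psi(K)$ for $s\ge K$. Also $\Psi(s^2)\le2\Psi(s)$.

(i) Take $s=K$ in Theorem 6.2.

(ii) The claimed rate is $\Psi(\nu)$ with $\nu=(R/\epsilon)^{D-1}$. Set $R_C=\max\{49\beta_1,4\Gamma^2,2\|u\|\}$, with $\Gamma$ from B.3.1 and $u$ from B.3.3. Proposition 3.2 gives $s_r\le(1+48\beta_1R/\epsilon)^{D-1}\le\nu^2$. The upper bound now follows from Theorem 6.1.

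By comparing volumes, a maximal $\Gamma\epsilon$-separated subset of $F\cap B(0,R/2)$ has at least $(R/(2\Gamma\epsilon))^{D-1}\ge\sqrt\nu$ points. Choose the cluster centers among these points, with $s=\min\{K,\lceil\sqrt\nu\rceil\}\ge3$. All instances in B.3 then have means in $B(0,R)$. That proof uses correctness only on those instances, so it gives the lower bound $\Psi(s)/7000\ge\Psi(\nu)/14000$.

(iii) Rewards in $[0,1]^D$ satisfy the assumptions of (ii) with $R=\sigma=\sqrt D$. This gives the upper bound for small $\epsilon$.

For the lower bound, take the construction in (ii) with $R=1/8$, and translate it to the center of the cube. Let $a_1,a_2$ be an orthonormal basis of the noise subspace. Write the mean of each design as $\mu^0+v$, where $v=v_\theta$ for a test design and $v=0$ otherwise. Replace its Gaussian reward by
$$\mu^0+\tfrac18(\xi_1a_1+\xi_2a_2),$$
where $\xi_1,\xi_2$ are independent signs with $\mathbb E\xi_k=8a_k^{\mathsf T}v$. For $\epsilon\le1/96$, we have $\|v\|\le1/16$, so these laws are well defined. The means are unchanged, and the rewards lie in the cube.

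The divergence from type $0$ to type $\pm$ is now
$$-\frac12\sum_{k=1}^2\log\big(1-64(a_k^{\mathsf T}v_\pm)^2\big)\le64\|v_\pm\|^2.$$
This is at most the value in (9) for $\sigma^2=1/128$. Hence (11) holds with this value of $\sigma$, which gives the claimed lower bound. ∎
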